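# Optimal Fair Binning: Linear Time for Exact Parity and Subquadratic Time for Two Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair binning cuts a sorted attribute of $n$ tuples into $k$ buckets. The group ratios in every bucket must be within $\varepsilon$ of the overall ratios, and the gap between the largest and smallest bucket is minimized. Asudeh et al. introduced this problem, with dynamic programs of worst-case cost $O(n^2k)$ and a near-linear method for finding a valid binning. We show by example that the dynamic programs can miss the optimum and that the fast method can reject feasible inputs. We then give correct algorithms with stronger guarantees.

For $\varepsilon=0$, we find an optimal binning in $O(n)$ time after sorting, for every $k$. For arbitrary $\varepsilon$ and any constant number of groups, we find a valid binning in $\tilde O(n)$ time, a $(1+\delta)$-approximation in $\tilde O(nk/\delta)$ time, and an optimum in $\tilde O(n^2)$ time. For two groups, we find an optimum in $\tilde O(kn^{5/3})$ time. Finally, we prove that an $n^{2-\gamma}k^{O(1)}$-time algorithm for three groups, with any $\gamma>0$, would refute the $k$-Cycle Hypothesis for sparse directed graphs.

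## 1 Introduction

Numerical attributes such as income are often released only as bucket labels. When demographic groups are distributed unevenly along the attribute, these labels carry group information into every later use of the data. Asudeh, Asoodeh, Asoodeh, and Asudeh [3] therefore proposed choosing buckets that reflect the overall population, either exactly (*unbiased binning*) or up to an error $\varepsilon$ (*$\varepsilon$-biased binning*), while keeping their sizes as equal as possible.

Their optimization algorithms take at least quadratic time in the worst case. For large inputs they rely on a divide-and-conquer procedure, D&C. Their Theorem 4 states that D&C finds a valid binning whenever one exists, with no bound on its quality. Even this guarantee needs a different algorithm.

> **Example 1.** Take twelve red and blue tuples with distinct values, in the order $RB\,RB\,RB\,RRRBBB$. Let $k=4$ and $\varepsilon<1/2$. The four displayed pieces form an unbiased binning. D&C first cuts at position 6, since both halves are balanced, and must then split $RRRBBB$ in two. Every such split has a one-colored side, so D&C reports infeasibility. The local search of [3], which starts from D&C, does the same. The proof in [3] shows that an extendable first cut exists, but the algorithm may choose another.

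We ask how fast one can find a binning that is both valid and optimal. Table 1 summarizes our answers.

**Table 1: Running times after sorting.** Here $m\le n$ is the number of boundary candidates. Starred algorithms fail on Example 1 or Example 2.

| Objective | Groups | Stated in [3] | This paper |
|---|---|---|---|
| Unbiased, optimal | constant | $O(n+m^2k)$ * | $O(n)$ (Theorem 3) |
| $\varepsilon$-biased, valid | constant | $O(n\log k)$ * | $\tilde O(n)$ (Theorem 4) |
| $\varepsilon$-biased, within $1+\delta$ | constant | none | $\tilde O(nk/\delta)$ (Theorem 5) |
| $\varepsilon$-biased, optimal | constant | $O(n^2k)$ * | $\tilde O(n^2)$ (Theorem 5) |
| $\varepsilon$-biased, optimal | two | $O(n^2k)$ * | $\tilde O(kn^{5/3})$ (Theorem 9) |
| Conditional lower bound | three | none | no $n^{2-\gamma}k^{O(1)}$ (Theorem 11) |

Our optimization algorithms search over windows of permitted bucket sizes. For unbiased binning, only about $r$ windows of width $r$ matter, and we test each in $O(k+n/r)$ time. For two groups, we compress each layer of a dynamic program into step functions. The compression loses some transitions, but few are lost over all windows together, so we can list them explicitly. With three groups, the parity constraints can simulate an arbitrary sparse graph, which yields the lower bound.

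## 2 Preliminary

### 2.1 Data Model

The tuples $t_1,\dots,t_n$ are sorted on an attribute $x$. Each belongs to one of $\ell$ groups, where $\ell$ is a constant. Let $c_l(i)$ count the members of group $l$ among the first $i$ tuples, and let $p_l=c_l(n)/n$.

As in [3], tuples with equal values cannot be separated. An index $i$ is a *cut* if $i\in\{0,n\}$ or $t_i[x]<t_{i+1}[x]$. Intervals of indices contain only integers.

We use a word RAM in which $\varepsilon$ is a ratio of two word-sized integers. All our binning algorithms are deterministic. The notation $\tilde O$ hides a power of $\log n$ that depends only on $\ell$.

### 2.2 Problem Definition

For cuts $i<j$, write $i\prec j$ if
$$\left|\frac{c_l(j)-c_l(i)}{j-i}-p_l\right|\le\varepsilon\quad\text{for every }l .$$

**Definition 1.** An *$\varepsilon$-biased $k$-binning* is a chain $0=i_0\prec i_1\prec\dots\prec i_k=n$. It is *unbiased* if $\varepsilon=0$. Its *spread* is the difference between the largest and smallest bucket size $i_\kappa-i_{\kappa-1}$.

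**Problem 1** ([3]). Given the data, $\varepsilon\ge0$ and $1\le k\le n$, find an $\varepsilon$-biased $k$-binning of minimum spread $\mathrm{OPT}$, or report that none exists.

**Windows.** A *window* is an interval $[L,U]$ with $1\le L\le U$, and its *width* is $U-L$. It is *feasible* if it contains all bucket sizes of some $\varepsilon$-biased $k$-binning. Equivalently, $n\in S_k$, where
$$S_0=\{0\},\qquad S_{\kappa+1}=\{j:\ i\prec j\text{ and }L\le j-i\le U\text{ for some }i\in S_\kappa\}.\tag{1}$$

Put $w=\lfloor n/k\rfloor$, and for integers $r,\rho\ge0$ define
$$\Lambda_r=[\max(1,w-r),\,w],\qquad W_\rho=[\max(1,w-\rho),\,w+\rho].$$

**Lemma 1.** *Suppose a valid binning exists, and let $\rho^*$ be the least $\rho$ for which $W_\rho$ is feasible.*

1. *$\mathrm{OPT}\le r$ if and only if $[L,L+r]$ is feasible for some $L\in\Lambda_r$.*
2. *$\rho^*\le \mathrm{OPT}\le\rho^*+\min(\rho^*,w-1)$.*

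*Proof.* Every $k$-binning has a bucket of size at most $w$ and one of size at least $w$. If its spread is at most $r$, its smallest size therefore lies in $\Lambda_r$, and all its sizes lie in $W_r$. Conversely, the width of any feasible window bounds $\mathrm{OPT}$ from above. The width of $W_{\rho^*}$ is $\rho^*+\min(\rho^*,w-1)$. ∎

## 3 Unbiased Binning Algorithm

In this section $\varepsilon=0$. Let $T$ be the set of cuts $i$ with $c_l(i)=p_li$ for all $l$. These are the *boundary candidates* of [3], together with $0$. A binning is unbiased exactly when all its boundaries lie in $T$ [3, Theorem 1]. In particular, one exists exactly when $|T|\ge k+1$, which we now assume.

The recurrences in [3] keep one minimum-spread solution for each prefix and number of buckets. This can discard the global optimum.

> **Example 2.** Concatenate $R^aB^a$ for $a=4,3,1,6,3,9$, with distinct values, and let $k=4$. Then $T=\{0,8,14,16,28,34,52\}$. For three buckets ending at 34, the recurrence keeps the sizes $(14,14,6)$, which extend to spread 12. An earlier last boundary gives spread at least $24-9=15$. The recurrence therefore returns 12, although $(8,8,18,18)$ has spread 10.

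We instead develop a window test that is fast for wide windows, and then search over windows.

### 3.1 Step 1: Testing a window

In $O(n)$ time, we tabulate the nearest element of $T$ on either side of every index. These tables are shared by all tests.

**Lemma 2.** *A window of width $r$ can be tested in $O(k+n/(r+1))$ time, including the construction of a binning. A window $[1,U]$ can be tested, without constructing a binning, in $O(1+n/U)$ time.*

*Proof.* Let $Q=\bigcup_{\kappa\ge0}S_\kappa\subseteq T$. Call $i\in Q$ a *parent* of $j\in T$ if $L\le j-i\le U$. The nonzero elements of $Q$ are exactly the elements of $T$ that have a parent.

*Representing $Q$.* Split the indices into blocks of $r+1$ consecutive integers. From left to right, we represent $Q\cap Y$ for each block $Y$ as the intersection of $T$ with at most four intervals. The tables then give its extreme elements in constant time.

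Suppose $a$ and $a'$ are the smallest and largest elements of $Q$ in an earlier block. Since $a'-a\le r$, the candidates with a parent in that block are exactly $T\cap[a+L,a'+U]$. Parents of elements of $Y$ lie in an interval of $2r+1$ integers, so at most three earlier blocks matter. This gives at most three intervals. For the first block, use $\{0\}$ instead.

If these intervals contain no element of $T\cap Y$, then $Q\cap Y$ is empty. Otherwise their first such element $f$ is $\min(Q\cap Y)$, because that minimum has no parent in $Y$. Since $r\le U$, the elements of $Y$ with a parent in $Y$ are exactly $T\cap Y\cap[f+L,\infty)$. This is the fourth interval.

Finally, link each block to the nearest blocks on either side that meet $Q$. After $O(1+n/(r+1))$ work, we can find the first and last element of $Q$ in any interval in constant time.

*Computing the layers.* Suppose $S_\kappa=Q\cap[a,a']$ with $a,a'\in S_\kappa$, as holds for $\kappa=0$. We claim that
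$$S_{\kappa+1}=Q\cap[a+L,a'+U].$$
The inclusion $\subseteq$ is immediate. For the converse, take $j$ in the right side and a parent $i$ of $j$.

- If $a\le i\le a'$, then $i\in S_\kappa$.
- If $i<a$, then $L\le j-a<j-i\le U$, so $a$ is a parent of $j$.
- If $i>a'$, then $L\le j-i<j-a'\le U$, so $a'$ is a parent of $j$.

Thus each layer takes constant time, and we stop if one is empty. If $n\in S_k$, one interval query per layer traces back a binning.

*The case $L=1$.* Starting at $0$, repeatedly jump to the farthest candidate within distance $U$, and reject if no progress is possible. This minimizes the number of buckets. Two consecutive jumps advance by more than $U$, so there are $O(1+n/U)$ jumps. The window is feasible exactly when at most $k$ jumps reach $n$, since further candidates can then be added as boundaries. ∎

### 3.2 Step 2: Searching the windows

**Algorithm 1 (optimal unbiased binning).**

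1. Test $W_\rho$ for $\rho=0,1,2,4,\dots$ until it is feasible, and bisect the last gap to find $\rho^*$.
2. Record $W_{\rho^*}$, let $r_0$ be its width, and set $r\leftarrow r_0$.
3. For each $L\in\Lambda_{r_0}$: while $r>\rho^*$ and $[L,L+r-1]$ is feasible, record this window and decrease $r$ by one.
4. Return a binning for the last recorded window.

**Theorem 3.** *For every $k$, Algorithm 1 finds an optimal unbiased binning of sorted data in $O(n)$ time and space.*

*Proof.* The value $r$ is always the width of a feasible window. By Lemma 1, $\mathrm{OPT}\ge\rho^*$, and $[L,L+\mathrm{OPT}]$ is feasible for some $L\in\Lambda_{r_0}$. Once line 3 has processed this $L$, we have $r=\mathrm{OPT}$.

In line 1, a test with $\rho\ge w$ has $L=1$ and costs $O(1+n/\rho)$. There are $O(\log(2w))$ other tests, each costing $O(k+n/(\rho+1))$. The terms $k$ sum to $O(kw)=O(n)$. During doubling, the terms $n/(\rho+1)$ are bounded by a geometric series. During bisection, they sum to $O(n\log(\rho^*+2)/(\rho^*+1))=O(n)$.

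Line 3 makes at most $|\Lambda_{r_0}|$ failed tests and $r_0-\rho^*$ successful ones. Both numbers are $O(\min(\rho^*+1,w))$. Every tested window has width at least $\rho^*$, so the cost is
$$O\Big(\min(\rho^*+1,w)\cdot\Big(k+\frac n{\rho^*+1}\Big)\Big)=O(n).\qquad∎$$

## 4 $\varepsilon$-biased Binning

Define
$$h_l(i)=c_l(i)-p_li,\qquad u_l(i)=\varepsilon i+h_l(i),\qquad v_l(i)=\varepsilon i-h_l(i).$$
For cuts $i<j$, the bias condition reads $|h_l(j)-h_l(i)|\le\varepsilon(j-i)$. Hence
$$i\prec j\iff u_l(i)\le u_l(j)\text{ and }v_l(i)\le v_l(j)\text{ for all }l.\tag{2}$$
In particular, $\prec$ is transitive, which is the merging property proved in [3].

We use range trees [6]. For $n$ weighted points in fixed dimension, they take $\tilde O(n)$ time to build. They then support, in $\tilde O(1)$ time, changing a weight and finding a point of minimum or maximum weight in an axis-parallel box.

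### 4.1 Any constant number of groups

We first obtain the guarantee that D&C was meant to provide.

**Theorem 4.** *In $\tilde O(n)$ time, one can find an $\varepsilon$-biased $k$-binning or correctly report that none exists. For two groups, the time is $O(n\log n)$.*

*Proof.* Let $D(0)=0$ and $D(j)=1+\max_{i\prec j}D(i)$, where $\max\emptyset=-\infty$. Then $D(n)$ is the largest possible number of buckets. By transitivity, interior boundaries can be deleted, so a $k$-binning exists exactly when $D(n)\ge k$. By (2), each $D(j)$ and its maximizer are found with one box query.

For two groups, $h_2=-h_1$, so only $u_1$ and $v_1$ matter. If $\varepsilon>0$, the identity $u_1(i)+v_1(i)=2\varepsilon i$ shows that dominance between distinct cuts already implies $i<j$. We can thus process the cuts in lexicographic order of $(u_1,v_1)$, with a prefix-maximum tree on $v_1$. The case $\varepsilon=0$ is covered by Section 3. ∎

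To optimize, we evaluate (1) directly. Build a range tree on the points $(i,u_1(i),v_1(i),\dots,u_\ell(i),v_\ell(i))$ for $i\in S_\kappa$. One box query then decides whether a given $j$ belongs to $S_{\kappa+1}$. This *basic test* decides a window and recovers a binning in $\tilde O(nk)$ time.

**Theorem 5.** *On a feasible instance, for any $0\le\delta\le1$, a binning of spread at most $(1+\delta)\mathrm{OPT}$ can be found in time*
$$\tilde O\big(nk\cdot\min\{1/\delta,\ \mathrm{OPT}+1,\ n/k\}\big),$$
*where $1/0=\infty$. In particular, Problem 1 is solvable in $\tilde O(n^2)$ time for every $k$.*

*Proof.* Find $\rho^*$ by binary search, and let $s=\lfloor\delta\rho^*\rfloor+1$. Take every $s$-th element $L$ of $\Lambda_{2\rho^*}$, starting with the smallest. For each, binary search for the least $U\le n$, if any, that makes $[L,U]$ feasible. Return a binning for the narrowest window found.

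Let $L^*$ and $U^*$ be the extreme bucket sizes of an optimum. By Lemma 1, $L^*\in\Lambda_{2\rho^*}$, so some chosen $L$ satisfies $L^*-s<L\le L^*$. The window $[L,U^*]$ is feasible and has width at most $\mathrm{OPT}+\delta\rho^*\le(1+\delta)\mathrm{OPT}$.

The number of chosen values is at most $\min(w,\,2\rho^*/s+1)$, and each needs $O(\log n)$ basic tests. ∎

### 4.2 A subquadratic algorithm for two groups

Let $\ell=2$ and $\varepsilon>0$, and write $h,u,v$ for $h_1,u_1,v_1$. Every cut reachable from $0$ satisfies $|h(i)|\le\varepsilon n$, so we discard all cuts that violate this bound.

Fix a width $r\le n$. Our goal is to test all windows $[L,L+r]$ with $L\in\Lambda_r$. Put $b=\lceil n^{1/3}\rceil$. If $r<b$, basic tests take $\tilde O(kn^{4/3})$ time in total, so assume $r\ge b$.

#### Step 1: Rounding the comparisons

Tile the integers in two ways: by *blocks* of length $r+1$ and by *columns* of length $b$. Let $\mathrm{col}(i)$ be the column containing $i$.

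For each $f\in\{u,v\}$ and each block, sort the cuts of the block by $f$. Mark the values at ranks $b,2b,\dots$ and at the last rank. Let $\bar f(i)$ be the smallest marked value in the block of $i$ that is at least $f(i)$.

For a given $L$, a bucket ending at $j$ must start in $I_j=[j-L-r,\,j-L]$. For a set $S$ of cuts and $0\le j\le n$, define
$$F^f_S(j)=\min\Big\{\min_{i\in S,\ \mathrm{col}(i)\subseteq I_j}f(i),\ \ \min_{i\in S\cap I_j}\bar f(i)\Big\},\tag{3}$$
where $\min\emptyset=\infty$. The first term uses coarse positions and exact values. The second uses exact positions and coarse values.

We collect the transitions that both terms may miss. Let $E_L$ be the set of pairs $i\prec j$ such that
$$i\in I_j,\qquad \mathrm{col}(i)\not\subseteq I_j,\qquad f(i)\le f(j)<\bar f(i)\ \text{ for some }f\in\{u,v\}.$$
The definitions and (2) give three properties, for either choice of $f$:

- **(F1)** $F^f_{S\cup S'}=\min(F^f_S,F^f_{S'})$.
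- **(F2)** If $F_S^f(j)\le f(j)$, then $f(i)\le f(j)$ for some $i\in S\cap I_j$.
- **(F3)** If $i\in S\cap I_j$, $i\prec j$ and $(i,j)\notin E_L$, then $F^f_S(j)\le f(j)$.

**Lemma 6.** *We have $\sum_{L\in\Lambda_r}|E_L|=O(nb^2)$, and all these sets can be listed in $\tilde O(nb^2)$ time.*

*Proof.* Fix $j$ and $f$. For every $L\in\Lambda_r$, the interval $I_j$ lies in $[j-w-r,\,j-w+r]$, which meets at most three blocks.

In one block, the cuts with $f(i)\le f(j)<\bar f(i)$ are those whose value is at most $f(j)$ and exceeds every marked value that is at most $f(j)$. They are consecutive in the sorted order and include no marked rank. So there are fewer than $b$ of them, and binary search locates them.

Such a pair $(i,j)$ can lie in $E_L$ only if $i$ is among the first $b$ or last $b$ elements of $I_j$. This happens for at most $2b$ values of $L$. We enumerate the resulting $O(nb^2)$ triples and check each one. ∎

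**Lemma 7.** *For every $L$ and $S$, the function $F^f_S$ has $O(n/b)$ constant pieces. It can be computed in $\tilde O(n/b)$ time, given an oracle that returns the minimum of $f$ over the elements of $S$ in any interval in $\tilde O(1)$ time.*

*Proof.* The first term of (3) changes only when the set of columns inside $I_j$ changes. This happens $O(n/b)$ times, and each new value takes one oracle call.

For the second term, $I_j$ is a suffix of one block followed by a possibly empty prefix of the next. The values of $j$ form $O(n/r)$ runs in which these two blocks are fixed. During a run, the minimum of $\bar f$ over $S$ is nondecreasing on the suffix and nonincreasing on the prefix. Each of these two functions takes $O(r/b)$ values, which gives $O(n/b)$ pieces overall.

Rounding is monotone within a block. Either function can therefore be evaluated by one oracle call followed by rounding, and each of its breakpoints can be found by binary search. ∎

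#### Step 2: Dynamic programming on compressed layers

Fix $L$, and divide the cuts into *strips*
$$A_\sigma=\{i:\ \sigma\varepsilon L\le h(i)<(\sigma+1)\varepsilon L\},\qquad\sigma\in\mathbb Z.$$
Since $|h|\le\varepsilon n$, only $O(n/L)$ strips are needed, whatever the value of $\varepsilon$. For a set $S$, let $S^{\le\sigma}$ and $S^{\ge\sigma}$ be its parts in the strips of index at most $\sigma$ and at least $\sigma$.

**Lemma 8.** *Let $S=S_\kappa$ and $j\in A_\sigma$. Then $j\in S_{\kappa+1}$ if and only if*
$$v(j)\ge F^v_{S^{\le\sigma}}(j),\quad\text{or}\quad u(j)\ge F^u_{S^{\ge\sigma}}(j),\quad\text{or}\quad (i,j)\in E_L\text{ for some }i\in S.$$

*Proof.* If the first condition holds, (F2) gives $i\in S^{\le\sigma}\cap I_j$ with $v(i)\le v(j)$. The strip indices give $h(i)-h(j)<\varepsilon L\le\varepsilon(j-i)$, so also $u(i)\le u(j)$. Hence $i\prec j$ and $j\in S_{\kappa+1}$. The second condition is symmetric, and the third suffices by definition.

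Conversely, suppose $i\in S\cap I_j$ and $i\prec j$. If $(i,j)\in E_L$, the third condition holds. Otherwise, apply (F3) to whichever of $S^{\le\sigma}$ and $S^{\ge\sigma}$ contains $i$. ∎

**Theorem 9.** *For two groups and every $\varepsilon\ge0$, Problem 1 can be solved exactly in $\tilde O(kn^{5/3})$ time.*

*Proof.* By Theorems 3 and 4, we may assume that $\varepsilon>0$ and that the instance is feasible. Build two range trees on the points $(i,h(i),u(i),v(i))$, one weighted by $u$ and one by $v$. These are shared by all tests. For a fixed $r\ge b$, list the sets $E_L$ by Lemma 6.

*Representation.* For each $L\in\Lambda_r$, we store the current layer $S=S_\kappa$ in the form
$$S\cap A_\sigma=\{j\in A_\sigma:\ v(j)\ge\varphi_\sigma(j)\text{ or }u(j)\ge\psi_\sigma(j)\}\ \cup\ Z_\sigma.\tag{4}$$
Here $\varphi_\sigma$ and $\psi_\sigma$ are step functions with $O(n/b)$ pieces. The $Z_\sigma$ are sorted lists of total length at most $|E_L|+1$. For $S_0$, all functions equal $\infty$ and the only listed cut is $0$. Membership in $S$ can be tested by binary search.

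*The oracle.* Fix $\sigma$ and merge the breakpoints of $\varphi_\sigma$ and $\psi_\sigma$. On any subinterval of a resulting piece, the first set in (4) consists of the cuts in two boxes. The range trees give its minimum $u$ and minimum $v$ in $\tilde O(1)$ time.

Store the minima of the whole pieces in a balanced tree, and store $Z_\sigma$ in another. A query interval consists of whole pieces and at most two partial ones. After $\tilde O(n/b+|Z_\sigma|)$ preprocessing, we therefore have the oracle of Lemma 7 for $S\cap A_\sigma$.

*The next layer.* Compute $F^u_{S\cap A_\sigma}$ and $F^v_{S\cap A_\sigma}$ for every $\sigma$. By (F1), running pointwise minima over the strips give all the functions $F^v_{S^{\le\sigma}}$ and $F^u_{S^{\ge\sigma}}$. We join equal adjacent pieces after each merge. Every running minimum is itself of the form (3), so by Lemma 7 it has only $O(n/b)$ pieces.

These functions become the new $\varphi_\sigma$ and $\psi_\sigma$. The new lists hold the cuts $j$ with $(i,j)\in E_L$ for some $i\in S$. By Lemma 8, the result represents $S_{\kappa+1}$ exactly. After $k$ layers, we test whether $n\in S_k$.

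*Time complexity.* One layer costs $\tilde O((n/L)(n/b)+|E_L|)$. Since $\sum_{L\le n}1/L=O(\log n)$, all layers of all windows of width $r$ cost
$$\tilde O\big(k(n^2/b+nb^2)\big)=\tilde O(kn^{5/3}).$$
By Lemma 1, binary search on $r$ finds a feasible window of width $\mathrm{OPT}$. One basic test then recovers the binning. ∎

## 5 Hardness for Three Groups

We now show that a subquadratic algorithm for three groups would speed up cycle detection. Let $H$ be a directed graph with $\mu\ge2$ edges and no isolated vertices. We first express its edge relation through shifts, and then encode each shift by a few buckets.

### 5.1 Step 1: Routing by shifts

Call the integers $0,\dots,N-1$ *wires*. A *stage* $(I,J,s)$ is the relation
$$\{(i,i):i\in I\}\cup\{(i,i+s):i\in J\},$$
where $|s|<N$ and $I$, $J$, $J+s$ are sets of wires. The inverse of a stage is a stage.

**Lemma 10.** *For some $N=O(\mu)$, with the vertices of $H$ identified with the first wires, the edge relation of $H$ is a composition of $O(\log\mu)$ stages. They can be found in $\tilde O(\mu)$ time.*

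*Proof.* Let $N'$ be the least power of two with $N'\ge2\mu$, and let $N=2N'$. The Beneš network [5, 13] writes any permutation of the first $N'$ wires as $O(\log N')$ rounds, computable in $\tilde O(N')$ time. Each round swaps disjoint pairs $\{i,i+2^a\}$ with a common $a$.

A round takes three stages. Shift the lower members by $N'$, shift the upper members by $-2^a$, and shift the displaced lower members by $2^a-N'$. All other wires stay in place.

Now list the edges by tail, so that the edges leaving each vertex occupy an interval of wires. Use one stage to keep only the vertices with outgoing edges, and permute each to the first wire of its interval. For $a=0,\dots,\log_2N'-1$, let every wire either stay or advance by $2^a$ within its interval. This connects each vertex to exactly its outgoing edges.

Next, permute the edges into the order of their heads. The inverse of the preceding construction, applied to heads, connects each edge to exactly its head. ∎

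Repeating the construction $q$ times gives $G=O(q\log\mu)$ stages. Their composition $\mathcal R$ contains a pair $(i,i)$ exactly when $H$ has a closed walk of length $q$.

### 5.2 Step 2: Constructing the dataset

**Sites.** A *site* is an integer vector $(\tau;g_1,g_2)$. It stands for a cut at index $300\tau$ with prefix counts
$$100\tau+g_1,\qquad100\tau+g_2,\qquad100\tau-g_1-g_2.$$
Put $\|g\|=\max(|g_1|,|g_2|,|g_1+g_2|)$. Consider a list of sites that starts at the origin, ends with $g=0$, and whose consecutive differences satisfy
$$\Delta\tau>0,\qquad\|\Delta g\|\le100\,\Delta\tau.\tag{5}$$
The three counts are then nondecreasing. Between consecutive sites, insert the required tuples and give them one common attribute value, larger than all earlier values.

The resulting dataset has three groups of equal size, and its cuts are exactly the sites. For $\varepsilon=1/300$, a site precedes a later one under $\prec$ exactly when their difference lies in the cone $K=\{\|g\|\le\tau\}$.

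**Rows and steps.** Let $M=1000N$ and
$$\mathbf d_1=(1;1,-1),\quad\mathbf d_2=(1;-1,1),\quad\mathbf d_3=(1;0,1),\quad\mathbf z=(1;2,3).$$
Each $\mathbf d_a$ lies in $K$, and
$$\mathbf z=5\mathbf d_3-\mathbf d_1-3\mathbf d_2.\tag{6}$$
A *row* with base $\mathbf o$ and direction $\mathbf y$ has the site $\mathbf o+i\mathbf y$ for each wire $i$. A *step* $\alpha(i)\mathbf d_a$, with $\alpha$ affine in $i$, creates a new row by adding that vector to the site of wire $i$.

**Layers.** We build the following layers in order. Each row or single site is its own layer, except as stated in part 3.

1. Start with the origin, followed by the row with base $(10M;0,0)$ and direction $\mathbf z$.
2. Apply the steps $(5M+i)\mathbf d_1$, $(15M+i)\mathbf d_1$ and $(10M-2i)\mathbf d_1$.
3. For each stage $(I,J,s)$, grow the two branches of Table 2 from the current row, whose base we call $\mathbf o$. In their four intermediate rows, keep only the wires of $I$ on the staying branch and of $J$ on the moving branch. Corresponding intermediate rows share a layer. Both branches end in one common row, with base $\mathbf o+(50M;0,10M)$ and direction $\mathbf z$.
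4. Apply the steps $(5M+i)\mathbf d_2$, $(15M+i)\mathbf d_2$ and $(10M-2i)\mathbf d_2$.
5. The current base now has $g=(0,10MG)$. Add $(10M;0,-5M)$ to it $2G$ times, creating a single site each time. The last site has $g=0$.

**Table 2: One stage.** Positions are relative to $\mathbf o$ and in units of $M$. They are accurate to within $0.01$ in each coordinate for every wire.

| Staying step | Position | Moving step | Position |
|---|---|---|---|
| $(11M+2i)\mathbf d_1$ | $(11;11,-11)$ | $9M\mathbf d_2$ | $(9;-9,9)$ |
| $10M\mathbf d_3$ | $(21;11,-1)$ | $(11M-3s)\mathbf d_2$ | $(20;-20,20)$ |
| $(9M-2i)\mathbf d_1$ | $(30;20,-10)$ | $(9M+2i)\mathbf d_1$ | $(29;-11,11)$ |
| $11M\mathbf d_2$ | $(41;9,1)$ | $(10M+5s)\mathbf d_3$ | $(39;-11,21)$ |
| $9M\mathbf d_2$ | $(50;0,10)$ | $(11M-2i-s)\mathbf d_1$ | $(50;0,10)$ |

The staying branch takes wire $i$ to wire $i$ of the common row. By (6), the moving branch takes it to wire $i+s$. There are $k+1$ layers in total, where $k=7G+7$.

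**Theorem 11.** *Given $H$ and $q\ge1$, the construction yields, in $\tilde O(q\mu)$ time, a three-group instance with $\varepsilon=1/300$, $n=O(q\mu\log\mu)$ and $k=O(q\log\mu)$. It has an $\varepsilon$-biased $k$-binning of spread at most $3000M$ if and only if $H$ has a closed walk of length $q$.*

*Proof.* The final site has $\tau=70(G+1)M$, which gives the size and time bounds.

*The sites define a dataset.* Deleting interior sites preserves (5), so we may check it with all wires present. Every row direction is $\mathbf z+\lambda\mathbf d_1$ or $\mathbf z+\lambda\mathbf d_2$ with $\lambda\in\{0,1,2\}$. Each of these has $1\le\tau\le3$ and $\|g\|=5$, so (5) holds within rows. Rows and single sites that are consecutive in $\tau$ satisfy $\Delta\tau\ge M/2$ and $\|\Delta g\|\le32M$, by Table 2 and the listed steps. The layers also occupy disjoint, increasing ranges of $\tau$.

*A $k$-binning uses one site per layer.* Two sites of one row are incomparable, because its direction has $\|g\|>\tau$. Now take sites on different branches, in the same or adjacent layers. By Table 2, they differ by more than $17M$ in $g_1$ and by less than $13M$ in $\tau$, so they too are incomparable. A chain therefore has at most one site in each layer. A chain of $k+1$ sites visits every layer and cannot switch branches within a stage.

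*Steps preserve wires.* A step adds $\alpha\mathbf d_a$ with $\alpha>0$, which lies in $K$. The displacement to any other site of the new row is $\alpha\mathbf d_a+t\mathbf y$, where $t\ne0$ and $\mathbf y$ is the direction of the new row. The following cases cover the construction.

| Step | New direction $\mathbf y$ | Linear forms | Values on $\mathbf y$ |
|---|---|---|---|
| $\mathbf d_1$ | $\mathbf z+\lambda\mathbf d_1$ | $\tau-g_1,\ \ \tau+g_2$ | $-1,\ 4$ |
| $\mathbf d_2$ | $\mathbf z+\lambda\mathbf d_2$ | $\tau+g_1,\ \ \tau-g_2$ | $3,\ -2$ |
| $\mathbf d_3$ | $\mathbf z+2\mathbf d_1$ | $\tau-g_2,\ \ \tau-g_1-g_2$ | $2,\ -2$ |

In each case, both forms are nonnegative on $K$ and vanish on $\mathbf d_a$. They have opposite signs on $\mathbf y$, so one of them is negative on $\alpha\mathbf d_a+t\mathbf y$. Hence only the intended site of the new row can follow.

*The spread compares the first and last wire.* All displacements between consecutive layers in parts 1 and 5 lie in $K$, because $M=1000N$. So a $k$-binning that uses wire $i$ in part 2 and wire $j$ in part 4 exists exactly when $(i,j)\in\mathcal R$.

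Four of its buckets have $\tau$-lengths $5M+i$, $15M+i$, $5M+j$ and $15M+j$. All others have $\tau$-length between $8M$ and $12M$. Its spread is therefore
$$300\big(15M+\max(i,j)-5M-\min(i,j)\big)=3000M+300|i-j|.$$
This is at most $3000M$ exactly when $i=j$. ∎

The *$k$-Cycle Hypothesis* [2] implies that there is no $\gamma>0$ such that, for every fixed $q$, directed $q$-cycles can be detected in $O(\mu^{2-\gamma})$ time.

**Corollary 12.** *Under this hypothesis, for every $\gamma\in(0,1)$, Problem 1 with three groups and $\varepsilon=1/300$ has no $n^{2-\gamma}k^{O(1)}$-time algorithm. Nor does it have a $(1+\delta)$-approximation running in $n(1/\delta)^{1-\gamma}k^{O(1)}$ time.*

*Proof.* Use color-coding [1]. Color the vertices randomly with $\mathbb Z_q$, and keep the edges that increase the color by one. Every closed walk of length $q$ is then a simple cycle, and a given $q$-cycle survives with probability at least $q^{-q}$. For fixed $q$, perfect hash families replace the random choice by $O(\log\mu)$ colorings [1].

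Theorem 11 would thus turn the exact algorithm into an $\tilde O(\mu^{2-\gamma})$-time cycle detector for every fixed $q$. For the second claim, spreads are integers below $n$, so an approximation with $\delta=1/n$ is exact. ∎

## 6 Discussions

**Other initial binnings.** The basic test can use a different window in each layer. Given target sizes $s_1,\dots,s_k$, use the windows $[\max(1,s_\kappa-\rho),s_\kappa+\rho]$ and binary search on $\rho$. This minimizes the largest deviation from the targets exactly, in $\tilde O(nk)$ time.

**Scope and limitations.** Theorem 9 improves on the $\tilde O(n^2)$ bound when $k$ is polynomially smaller than $n^{1/3}$. We do not know whether the exponent $5/3$ is optimal. Theorem 11 uses tied attribute values and logarithmically many buckets, so it does not settle the cases of distinct values or constant $k$.

Other fine-grained hypotheses have recently been refuted [7]. Only Corollary 12 depends on such a hypothesis: the algorithms and the reduction are unconditional. We have not evaluated the algorithms experimentally.

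## 7 Related Work

**Fair binning.** The problem, the boundary candidates and the merging property are due to Asudeh et al. [3]. Rathod, Chande, and Nagda [12] apply D&C to mortgage data and interpret its failures as infeasibility. Example 1 shows that this inference can fail, and Theorem 4 supplies a sound test.

**Path partitioning.** Once $T$ is known, unbiased binning is the *most uniform path partitioning* problem of Lucertini, Perl, and Simeone [9]. For a path with $m$ vertices, they give a linear-time window test and an $O(m^2k\log m)$-time optimization algorithm. Their test removes obstructions and then proceeds greedily. Lemma 2 follows that outline, but its block representation avoids scanning the path. Theorem 3 is linear in the total integer weight of the path, which for binning is the input size.

Optimizing only the largest or only the smallest part is possible in linear time [8]. Bárány and Grinberg [4] show that some partition has spread at most the largest vertex weight. These results do not minimize the spread or handle constraints that couple the two ends of a bucket.

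**Techniques.** Minimizing a spread through window tests goes back to the balanced optimization framework of Martello et al. [10]. Theorem 4 applies the standard longest-chain computation to (2). Rounding ranks and treating close pairs separately is familiar from Matoušek's dominance algorithm [11]. Section 4.2 combines that idea with rounding of positions and counts the exceptions over all windows.

## 8 Conclusion

Optimal unbiased binning takes linear time once the data is sorted. When a bias $\varepsilon$ is allowed and $k$ is small, a near-optimal binning takes near-linear time, and an exact optimum for two groups takes $\tilde O(kn^{5/3})$ time. Under the $k$-Cycle Hypothesis, no comparable bound holds for three groups. The main remaining question is the true exponent for two groups.
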